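# Period Detection under Unknown Uneven Sampling: Optimal Sample Sizes and the Limits of Overlay Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Wang and Han proved that the period of a binary event maximizes an overlay score when the record is infinitely long and its entries go missing independently at a common rate. They left other patterns of missingness open. We let the observation probability vary in an unknown way below a known nominal rate, independently of the event. We determine the minimax number of observations needed to recover an integer period at most $P$ with failure probability $1/P$. We assume that both outcomes are recorded, that every shorter period has root-mean-square misfit at least $\varepsilon$, and that the window is sufficiently long.

For small $\varepsilon$ and probabilities within a factor of two of the nominal rate, the answer is
$$\Theta\big(P^{3/4}(\log P)^{1/4}/\varepsilon+(P\log P)^{1/2}/\varepsilon^2\big).$$
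The first term is absent if the rate varies by a fraction at most $\varepsilon/4$, and present once it may vary by $200\varepsilon$. For fixed $\varepsilon$, the order $P^{3/4}(\log P)^{1/4}$ remains optimal when the probabilities may also drop to zero. In that model, for every $\eta>0$ there is a fixed $\varepsilon$ at which every method that maximizes a score computed from each candidate's own overlay needs more than $P^{1-\eta}$ observations. Our algorithm avoids this barrier by comparing two candidates at a time.

**Index Terms**—Periodicity, Incomplete Observations, Uneven Sampling, Sample Complexity

## 1 INTRODUCTION

A tracking device rarely reports at an even rate. Its battery runs down, its signal is blocked, or its owner turns it off. The analyst usually does not know this schedule, and the schedule can have rhythms of its own. If a phone reports mostly by day on Mondays and mostly by night on Sundays, a daily habit leaves a weekly trace in the data.

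The usual way to find a period is to fold the timeline at each candidate, score the resulting overlay, and report the best candidate. The ePeriodicity algorithm of Li, Wang and Han [1] works this way, as do classical methods in astronomy [2]–[5]. The analysis in [1] shows that no candidate outscores the true period in an infinite record with i.i.d. observation probabilities. It gives no sample size, and it explicitly sets aside dependent observation probabilities. Two questions remain: how few observations suffice under uneven sampling, and does scoring overlays use them efficiently?

We answer both in the worst case over periodic behaviors. Example 1 shows the idea of our method.

**EXAMPLE 1.** *To compare the candidates $A=20$ and $B=16$, take observations at times $5,25,57,97$. The first two agree modulo $20$, the middle two modulo $16$, and the last two modulo $20$. Form the product*
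$$\big(x(25)-x(5)\big)\big(x(57)-x(97)\big).$$
*If $20$ is the period, both differences are pure noise, whatever the schedule. If $16$ is the period, the average of such products is a sum of squares. We show that no schedule can make it vanish, unless period $20$ also fits the event at the observable times.*

Among $m$ observations there are about $m^4/P^3$ such chains when $A$ and $B$ have order $P$. This explains the exponent $3/4$.

Our contributions are the following. They concern long windows and periods that are $\varepsilon$-separated from all shorter ones (Section 2).

1. For fixed $\varepsilon$, we recover the period from $O(P^{3/4}\log^{1/4}P)$ nominal observations under any schedule bounded by the nominal rate (Theorem 1). Most phases are then never observed. The guarantee gives a window length for Bernoulli and Markov noise, and holds in the long-window limit for every periodically mixing process.
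2. We prove matching lower bounds (Theorem 2). For schedules within a factor of two of the nominal rate, they match in both $P$ and $\varepsilon$. The exponent of $P$ jumps from $1/2$ to $3/4$ when the unevenness reaches order $\varepsilon$ (Corollary 1).
3. We show that overlay scoring is polynomially suboptimal (Theorem 3). Its exponent is at least $1-\eta$ for a small enough fixed $\varepsilon$, even if the schedule removes only one percent of the observations.

Section 2 states the problem, Section 3 develops the measure, and Section 4 gives the algorithm. Section 5 proves the lower bounds. Sections 6 and 7 discuss related work and conclude.

## 2 PROBLEM FORMULATION

Let $x(0),\dots,x(n-1)$ be a random binary record. Its mean $p(t)=\mathbb E\,x(t)$ has period $T_0\le P$, and $e=x-p$ is its noise. For functions on the window, put $\langle f,g\rangle=n^{-1}\sum_t f(t)g(t)$ and $\|f\|^2=\langle f,f\rangle$. Let $\Pi_T$ replace a function by its average on each residue class modulo $T$. This is the orthogonal projection onto the $T$-periodic functions.

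We write $L=\ln P$. The letters $c,C$ denote positive absolute constants, and $P$ always exceeds a sufficiently large absolute constant.

### 2.1 A Model for Uneven Observations

**DEFINITION 1 (Schedule).** *A schedule consists of a known nominal rate $\rho\in(0,1]$ and an unknown availability $w(t)\in[0,1]$. The pair $(t,x(t))$ is revealed with probability $\rho w(t)$, independently over $t$ and independently of $x$. The nominal sample size is $m=\rho n$.*

The expected number of observations is at most $m$. The model of [1] has a constant observation probability once its i.i.d. probabilities are integrated out. Dependent random probabilities that are independent of the event are covered by conditioning on them.

If a shorter period fits the event at all observable times, no method can exclude it. We therefore require a margin.

**DEFINITION 2 (Separation).** *An instance is $\varepsilon$-separated, where $0<\varepsilon\le1/2$, if $\langle w,(p-h)^2\rangle\ge\varepsilon^2$ for every $T<T_0$ and every $T$-periodic function $h$.*

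**DEFINITION 3 (Memory).** *The record has memory $\tau\ge1$ if, for all real $\theta_0,\dots,\theta_{n-1}$,*
$$\mathbb E\exp\Big(\sum_t\theta_te(t)\Big)\le\exp\Big(\frac\tau8\sum_t\theta_t^2\Big).$$

**PROBLEM 1.** *Given $n,P,\rho,\varepsilon$ and the observations of an $\varepsilon$-separated instance, output $T_0$ with probability at least $1-1/P$.*

### 2.2 Examples of Noise

*Independent Bernoulli records* have memory $1$, by Hoeffding's lemma.

Next take a *periodically inhomogeneous two-state Markov chain* in its periodic steady state. Let
$$r_t=\Pr(x(t+1)=1\mid x(t)=1)-\Pr(x(t+1)=1\mid x(t)=0).$$
The variables $e(0)$ and $e(t+1)-r_te(t)$ are martingale differences with conditional range at most one. Expand $\sum_t\theta_te(t)$ in these differences and apply Hoeffding's lemma and Young's inequality. This gives memory
$$\tau=\Big(\sum_{j\ge0}\max_t|r_t\cdots r_{t+j-1}|\Big)^2,$$
which is finite when the one-period transition matrix is irreducible and aperiodic.

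Finally, a process is *periodically mixing* [1] if each subsequence $(x(i+jT_0))_{j\ge0}$ is stationary and mixing. The next lemma is all that we need about noise.

**LEMMA 1.** *Fix $u\in[0,1]^n$ and $T\le P\le n$. If the record has memory $\tau$, then*
$$\Pr\big(\|\Pi_T(ue)\|>\nu\big)\le2^{P/2}\exp(-n\nu^2/\tau).$$
*For a fixed periodically mixing process, $\mathbb E\|\Pi_T(ue)\|^2\to0$ as $n\to\infty$, uniformly in $u$.*

*Proof:* Let class $i$ have size $n_i$, and let $U_i$ be the sum of $ue$ over it. Then $n\|\Pi_T(ue)\|^2=\sum_iU_i^2/n_i$. With independent standard Gaussians $g_i$,
$$\mathbb E\exp\Big(\sum_i\frac{U_i^2}{\tau n_i}\Big)=\mathbb E\exp\Big(\sum_ig_iU_i\sqrt{\frac2{\tau n_i}}\Big)\le\mathbb E\exp\Big(\sum_i\frac{g_i^2}4\Big)=2^{T/2}.$$
Markov's inequality gives the first claim.

For the second, split $U_i$ into $T_0$ parts according to $t\bmod T_0$. Each part is a sum, with weights in $[0,1]$, of at most $n_i$ distinct terms of a centered stationary sequence whose covariances tend to zero. Its variance is therefore $o(n_i^2)$, uniformly in the weights. □

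## 3 THE PROPOSED METHOD

We first define a measure on the complete record. We then estimate it from the observations.

### 3.1 A Measure for Two Candidates

For a candidate $A$, define
$$R_Af=w\cdot\big(f\,\Pi_Aw-\Pi_A(wf)\big).$$
Thus $R_Af(t)$ is the average of $w(t)w(s)(f(t)-f(s))$ over $s\equiv t\pmod A$. The operator $R_A$ is symmetric and annihilates every $A$-periodic function, for every $w$. The *chain score* and the simpler *pair score* are
$$\Phi(A,B)=\|\Pi_BR_Ax\|^2,\qquad\Psi(A,B)=\|\Pi_B(wx)\|^2-\|\Pi_A(wx)\|^2.$$

We treat three regimes. Each has a score $S$, its degree $k$ as a polynomial in $w$, and a margin $\beta$.

| Regime | Assumption | $S$ | $k$ | $\beta$ |
|---|---|---|---|---|
| General | none on $w$ | $\Phi$ | 4 | $\varepsilon^4$ |
| Regular | $w\ge1/2$ and $n\ge P^2$ | $\Phi$ | 4 | $\varepsilon/6$ |
| Nearly even | $w\ge1-\varepsilon/4$ | $\Psi$ | 2 | $\varepsilon$ |

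The main point is that the residuals of a wrong candidate cannot cancel when they are folded at the true period.

**LEMMA 2.** *For an $\varepsilon$-separated instance in the general or regular regime, $\|\Pi_{T_0}R_Ap\|\ge\beta$ for every $A<T_0$.*

*Proof:* For a class $a$ modulo $A$, let $\pi_a$ be its share of the window and $W_a$ the mean of $w$ on it. Let $v_a\le1/4$ be the $w$-weighted variance of $p$ on it, with $v_a=0$ if $W_a=0$. Then
$$\langle p,R_Ap\rangle=\sum_a\pi_aW_a^2v_a,\qquad\sum_a\pi_aW_av_a=\min_h\langle w,(p-h)^2\rangle\ge\varepsilon^2,\tag{1}$$
where $h$ ranges over the $A$-periodic functions.

Let $G=\gcd(A,T_0)$. If $h_0$ is $G$-periodic, then $R_Ah_0=0$ and $p-h_0$ is $T_0$-periodic. Hence
$$\langle p,R_Ap\rangle=\langle p-h_0,\Pi_{T_0}R_Ap\rangle\le\|p-h_0\|\,\|\Pi_{T_0}R_Ap\|.\tag{2}$$

Cauchy–Schwarz in (1) gives $\langle p,R_Ap\rangle\ge4\varepsilon^4$. Taking $h_0=1/2$ in (2) settles the general regime.

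In the regular regime, put $D=\|p-\Pi_Ap\|\ge\varepsilon$. Since $w\ge1/2$, (1) gives $\langle p,R_Ap\rangle\ge D^2/4$. Let $\ell=\operatorname{lcm}(A,T_0)\le n$, and let $h_0$ be the best $A$-periodic approximation to $p$ under the uniform measure on $\mathbb Z_\ell$. It is $G$-periodic by the Chinese remainder theorem. The frequencies of the residues modulo $\ell$ in the window differ by a factor of at most two, so $\|p-h_0\|^2\le2D^2$. Now (2) gives $\|\Pi_{T_0}R_Ap\|\ge D/(4\sqrt2)\ge\varepsilon/6$. □

Call a pair $A<B\le P$ *decisive* if $T_0\in\{A,B\}$. There are $P-1$ such pairs. Call the record *typical* if, for every decisive pair,
$$\|\Pi_A(we)\|,\quad\|\Pi_B(we)\|,\quad\|\Pi_B(w\cdot\Pi_Aw\cdot e)\|\ \le\ \nu:=\beta^2/64.$$
Write $\nabla S(t)=n\,\partial S/\partial w(t)$ for the gradient with respect to our inner product.

**LEMMA 3.** *Take an $\varepsilon$-separated instance in any of the three regimes, a typical record, and a decisive pair. Then $S(A,B)\le\beta^2/8$ if $A=T_0$, and $S(A,B)\ge3\beta^2/8$ if $B=T_0$. In both cases,*
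$$\|\nabla S\|^2\le36(|S|+\beta^2).\tag{3}$$

*Proof:* Consider $\Phi$ first. Typicality gives $\|\Pi_BR_Ae\|\le2\nu$. If $A=T_0$, then $R_Ap=0$ and $\Phi\le4\nu^2$. If $B=T_0$, Lemma 2 gives $\Phi\ge(\beta-2\nu)^2$. The derivative of $R_Ax$ with respect to $w$, in direction $v$, is
$$v\,(x\Pi_Aw-\Pi_A(wx))+w\,(x\Pi_Av-\Pi_A(vx)).$$
Its norm is at most $3\|v\|$, so $\|\nabla\Phi\|\le6\sqrt\Phi$.

For $\Psi$, let $D_T=\|wp-\Pi_T(wp)\|$. As $\|wp-p\|\le\varepsilon/4$, we have $D_{T_0}\le\varepsilon/4$, and $D_T\ge3\varepsilon/4$ for $T<T_0$. Pythagoras' theorem and typicality give
$$|\Psi-(D_A^2-D_B^2)|\le4\nu=\varepsilon^2/16.$$
Both bounds on $\Psi$ follow. Moreover, one of $D_A^2,D_B^2$ is at most $\varepsilon^2/16$, so the other is at most $|\Psi|+\varepsilon^2/8$. Therefore
$$\|\nabla\Psi\|=2\|x\,(\Pi_B-\Pi_A)(wx)\|\le2(D_A+D_B+2\nu)\le4\sqrt{|\Psi|+\varepsilon^2}.\qquad\square$$

### 3.2 Estimation from Incomplete Observations

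We use two known concentration inequalities.

**FACT 1 (McDiarmid and Reed [9]).** *Let $X\ge0$ be a function of independent variables, and let $X^{(t)}$ be its infimum over the $t$-th variable. If $X-X^{(t)}\le1$ and $\sum_t(X-X^{(t)})\le4X$ always hold, then*
$$\Pr(|X-\mathbb EX|\ge z)\le2\exp\Big(-\frac{z^2}{8(\mathbb EX+z)}\Big).$$

**FACT 2 (Schudy and Sviridenko [10]).** *Let $f=\sum_Ja_J\prod_{t\in J}\xi_t$ be a multilinear polynomial of degree $k\le4$ in independent $\{0,1\}$-valued variables. Put $M_r=\max_{|I|=r}\sum_{J\supseteq I}|a_J|\prod_{t\in J\setminus I}\mathbb E\xi_t$. Then*
$$\Pr(|f-\mathbb Ef|\ge z)\le C\exp\Big(-c\min\Big\{\frac{z^2}{\operatorname{Var}f},\ \min_{1\le r\le k}\Big(\frac z{M_r}\Big)^{1/r}\Big\}\Big).$$

For a sufficiently large absolute constant $C_1$, define
$$m_k(\beta)=C_1\Big[\big(P^{k-1}L/\beta^4\big)^{1/k}+\sqrt{PL}/\beta^2\Big].$$

**LEMMA 4.** *Let $n\ge CP/\beta^2$ and $m\ge m_k(\beta)$. There is an estimator $\widehat S(A,B)$, which does not use $w$, with the following property. For every fixed record and pair $A,B\le P$ satisfying (3),*
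$$\Pr\big(|\widehat S-S|>(\beta^2+|S|)/16\big)\le P^{-3}.$$

*Proof:* Given moduli $T_1,\dots,T_{k-1}\le P$, let $Z_1$ be uniform on the window, and let $Z_{i+1}$ be uniform on the class of $Z_i$ modulo $T_i$. For a function $h$ of $k$ bits, put
$$F=\mathbb E_Z\Big[h\big(x(Z_1),\dots,x(Z_k)\big)\prod_iw(Z_i)\Big].\tag{4}$$
The score $\Phi$ equals $F$ for the moduli $(A,B,A)$ and $h(y)=(y_2-y_1)(y_3-y_4)$. The score $\Psi$ is a difference of two such quantities, with $h(y)=y_1y_2$.

The transition matrices are symmetric, so the walk can be generated outward from any position. Their entries are at most $2P/n$. Hence, for all $i,t$ and every set $I$ of $r$ timestamps,
$$\Pr(Z\text{ has a repeat}\mid Z_i=t)=O(P/n),\qquad\Pr(I\subseteq\{Z_1,\dots,Z_k\})=O(P^{r-1}/n^r).\tag{5}$$

*Case 1: $\beta^2>L^{-3}$.* Discard observations independently so that $m=m_k(\beta)$. Then $m/P=o(L^{-3})$. Give each observation a uniform color in $\{1,\dots,k\}$. Let $J_i=\lceil P/T_i\rceil$, so that $P\le T_iJ_i\le2P$. For each $i<k$, give each observation an independent uniform $i$-tag in $\{1,\dots,J_i\}$.

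Two observations of colors $i$ and $i+1$ are *linked* if their times agree modulo $T_i$ and their $i$-tags agree. A *chain* is a sequence of observations of colors $1,\dots,k$ in which consecutive members are linked. For $y\in\{0,1\}^k$, let $X_y$ be the largest number of pairwise disjoint chains with labels $y$. Estimate $F$ by
$$\sum_yh(y)X_y/\mu,\qquad\text{where }\ \mu=\frac{(m/k)^k}{\prod_iT_iJ_i}\ge\frac{c\,m^k}{P^{k-1}}.$$

Let $Q_y\le1$ be the value of (4) when $h$ is the indicator of $y$. Every class modulo $T_i$ has size $(n/T_i)(1+O(P/n))$. With (5), this shows that the expected number of chains with labels $y$ is $\mu(Q_y+O(P/n))$.

Condition on a given chain being present. Some outside observation is linked to it with probability at most $6\max_i(2n/T_i)(\rho/J_i)\le12m/P$. If two distinct chains meet, they agree at one position and differ at an adjacent one, so each has an outside link. Chains without outside links are therefore pairwise disjoint. It follows that
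$$\mathbb EX_y/\mu=Q_y+O(P/n+m/P),$$
and this error is at most $\beta^2/128$.

The variable $X_y$ depends on independent data attached to the timestamps. Deleting an observation lowers it by at most one. Only the $kX_y$ members of a fixed optimal family can lower it at all. By Fact 1, $|X_y-\mathbb EX_y|\le\beta^2\mu/128$ except with probability $2\exp(-c\beta^4\mu)\le P^{-4}$. Each score involves at most four of these counts, so its total error is at most $\beta^2/16$.

*Case 2: $\beta^2\le L^{-3}$.* Let $\xi_t$ indicate that time $t$ is observed. Obtain $\widehat S$ by replacing $w(t)$ with $\xi_t/\rho$ in (4) and omitting walks with repeats. This is a multilinear polynomial in $\xi$ that uses only observed labels. Its mean $S^\circ$ is $S$ with those walks omitted. By (5), both $|S^\circ-S|$ and $\max_t|\nabla S^\circ(t)-\nabla S(t)|$ are $O(P/n)$.

Put $\kappa_r=P^{r-1}/m^r$. Again by (5), $M_r\le C\kappa_r$. Expanding in centered variables gives
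$$\operatorname{Var}\widehat S\le\sum_{I\ne\emptyset}\rho^{|I|}\,(\mathbb E\,\partial_I\widehat S)^2,\qquad|\mathbb E\,\partial_I\widehat S|\le\rho^{-|I|}\Pr(I\subseteq\{Z_1,\dots,Z_k\}).$$
For $\Psi$, the last probability is summed over its two walks. The probabilities sum to $O(1)$ over $I$, so sets of size $r$ contribute $O(\kappa_r)$. Singletons contribute $\|\nabla S^\circ\|^2/m$. With $z=(\beta^2+|S|)/32$, (3) now gives
$$\operatorname{Var}\widehat S\le C\Big(z/m+\sum_{r=2}^k\kappa_r\Big).$$

Our choice of $m$ ensures $zm\ge cC_1L$ and $\kappa_r\le\beta^4/(C_1^2L)$ for $2\le r\le k$. For $r=3$, use $\kappa_3^2=\kappa_2\kappa_4$. Since $\beta^2\le L^{-3}$, we also have $z/M_r\ge cC_1^2L^4$ for $r\ge2$. For large $C_1$, Fact 2 gives $|\widehat S-S^\circ|\le z$ except with probability $P^{-3}$. Finally, $|S^\circ-S|\le z$. □

## 4 ALGORITHM

The algorithm makes one pass over the candidates, using the score and margin of the chosen regime.

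> **ChainScan.** Set $A=1$. For $B=2,\dots,P$ in order, replace $A$ by $B$ if $\widehat S(A,B)>\beta^2/4$. Return $A$.

**THEOREM 1.** *Take an $\varepsilon$-separated instance in one of the three regimes, with memory $\tau$ and $n\ge C\tau P/\beta^4$. ChainScan returns $T_0$ with probability at least $1-1/P$ provided that*
$$m\ge C\cdot\begin{cases}P^{3/4}L^{1/4}/\varepsilon^4+\sqrt{PL}/\varepsilon^8&\text{(general)},\\ P^{3/4}L^{1/4}/\varepsilon+\sqrt{PL}/\varepsilon^2&\text{(regular)},\\ \sqrt{PL}/\varepsilon^2&\text{(nearly even)}.\end{cases}$$
*For a periodically mixing process, the same holds without the memory assumption once $n$ exceeds a threshold that depends only on the process, $P$ and $\varepsilon$.*

*Proof:* Typicality consists of at most $3P$ inequalities. Under either noise assumption, Lemma 1 shows that they all hold with probability at least $1-1/(2P)$. Condition on a typical record, and regard the estimates for all pairs as drawn in advance.

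By Lemmas 3 and 4, the following holds for all decisive pairs, except with probability $P^{-2}$:
$$\widehat S(T_0,B)\le\tfrac{25}{128}\beta^2<\tfrac14\beta^2,\qquad\widehat S(A,T_0)\ge\tfrac{37}{128}\beta^2>\tfrac14\beta^2.$$
Whatever the earlier comparisons do, the scan therefore holds $T_0$ once it has reached it, and never replaces it. □

**Time Complexity Analysis.** Each $X_y$ is a maximum flow. Create a node for each occupied triple (link index, residue, tag). Represent each observation with the required label by a unit-capacity edge between its two nodes, using a source for color $1$ and a sink for color $k$.

For fixed $\varepsilon$, with high probability all these networks have $O(m)$ edges and flow value $O(L)$. Hashing and augmenting paths then give total time $O(mP\log P)$. This is within a logarithmic factor of folding the observations once at every candidate. The estimator in Case 2 is a sum over tuples of at most four observations, so it also takes polynomial time.

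## 5 LOWER BOUNDS

All instances in this section have independent Bernoulli records.

### 5.1 Comparison with Arbitrary Methods

**LEMMA 5.** *Let $n\ge4P$, $w\ge1/2$ and $A,T\le P$. Suppose that for at least $A/32$ residues $a$, we have $|p(t)-p(t+T)|\ge32\varepsilon$ whenever $t\equiv a\pmod A$. Then $\langle w,(p-h)^2\rangle\ge\varepsilon^2$ for every $T$-periodic $h$.*

*Proof:* At least $n/64$ timestamps $t<n-T$ have this gap. Also $\sum_{t<n-T}(p(t)-p(t+T))^2\le4n\|p-h\|^2$. Hence $\|p-h\|^2\ge4\varepsilon^2$. □

**THEOREM 2.** *Let $\varepsilon\le1/640$ and $n\ge P/\varepsilon^2$.*

*(a) If $m\le c\sqrt{PL}/\varepsilon^2$, no method solves Problem 1 on all instances with $w\equiv1$.*

*(b) If $m\le c\,(P^{3/4}L^{1/4}/\varepsilon+\sqrt{PL}/\varepsilon^2)$, no method solves Problem 1 on all instances with $1-200\varepsilon\le w\le1$.*

*Proof:* In each part we construct two random instances with different periods, each $\varepsilon$-separated except with probability $\exp(-cP)$. It suffices to bound the Kullback–Leibler divergence between their data laws by $L/2$. Indeed, the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ [11, Lemma 2.6], and $\frac12P^{-1/2}>2/P+2\exp(-cP)$.

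We may work with Poisson data. At time $t$, draw $\operatorname{Poisson}(\lambda_t)$ independent labels of mean $p(t)$. Keeping only the first yields our model with $\rho w(t)=1-\exp(-\lambda_t)$, and cannot increase the divergence. Here $\rho\le1/2$, so $\lambda_*:=-\ln(1-\rho)\le2\rho$. By concavity, $\lambda_t/\lambda_*\le w(t)\le1$ whenever $\lambda_t\le\lambda_*$.

Fix an odd prime $A\in(P/4,P/2]$, put $\theta=64\varepsilon\le1/10$, and write labels as $z=\pm1$.

*(a)* Take $\lambda_t=\lambda_*$. The first instance has $p\equiv1/2$. In the second, the classes modulo $A$ have independent uniform label means $\pm\theta$. For each $T<A$, a given class $a$ differs from class $a+T$ with probability $1/2$. The bounded differences inequality, a union bound over $T$ and Lemma 5 give separation.

A class has total intensity $\Lambda\le Cm/P$, and its two laws satisfy $1+\chi^2=\cosh(\Lambda\theta^2)$. Since $\mathrm{KL}\le\ln(1+\chi^2)$, the total divergence is at most $Cm^2\varepsilon^4/P\le L/2$.

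*(b)* The quantity $P^{3/4}L^{1/4}/\varepsilon$ is the geometric mean of $P$ and $\sqrt{PL}/\varepsilon^2$. In view of (a), we may assume that it is the larger term, and hence that $m\le P$.

For each class modulo $A$, draw independent fair signs $\sigma,\sigma'$ and fair bits $\iota,\iota'$. Set
$$\phi=\frac{\sigma\iota}2,\qquad y=\frac{\sigma\sigma'\theta\iota\iota'}2,\qquad s=\begin{cases}\sigma'\theta\iota'&\text{in the first instance},\\ \sigma'\theta\iota&\text{in the second}.\end{cases}$$
An observation in this class will have parity $b=(-1)^t$ and label $z$ with probability $v(b,z)/4$, where
$$v(b,z)=1+\phi z+sb+ybz\ \ge\ 1/3.$$
To realize this, give time $t$ the label mean $(\phi+yb)/(1+sb)$ and the intensity
$$\lambda_t=\lambda_*\cdot\frac{1+sb}{1+\theta}\cdot\frac N{N_t}.$$
Here $N=\lfloor n/(2A)\rfloor\ge1/\theta$, and $N_t\in\{N,N+1\}$ is the size of the class of $t$ modulo $2A$. Then $1-200\varepsilon\le1-3\theta\le w\le1$. Every class modulo $A$ has the same total intensity $\Lambda\le8m/P\le8$.

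In the first instance $y=s\phi$, so the label mean is $\phi$ and the period is $A$. The second instance has period $2A$. We check separation using Lemma 5.

- Suppose $A\nmid T$. With probability $1/16$, class $a$ has $\phi=1/2$ and class $a+T$ has $\phi=-1/2$. In either instance, the gap in $p$ is then at least $0.4$.
- Suppose $T=A$ in the second instance. With probability $1/4$, a class has $\iota=1$ and $\iota'=0$. Its two parities then differ in $p$ by at least $\theta/2=32\varepsilon$.

Bounded differences and a union bound again give separation except with probability $\exp(-cP)$.

Now consider a class containing $r$ observations. Their positions within each parity are uninformative. Their parities and labels have density $\mathbb E\prod_{q=1}^rv(b_q,z_q)$ relative to the uniform law. Expand this product into $4^r$ signed monomials $\phi^is^jy^l$.

A monomial is the same in both instances if $j=0$. It is also the same if $l\ge1$, because it then contains the factor $\iota\iota'$. If $i=l=0$, its two expectations agree by symmetry. Each remaining monomial has mean zero unless $i$ and $j$ are both even and at least two.

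Consequently the two densities coincide for $r\le3$. For $r\ge4$ they differ by at most $4^r\theta^2$, and both are at least $3^{-r}$. The divergence for one class is at most
$$\chi^2\le\sum_{r\ge4}\frac{\Lambda^r}{r!}\,48^r\theta^4\le C\Lambda^4\theta^4.$$
The classes are independent, so the total is at most $Cm^4\varepsilon^4/P^3\le L/2$. □

Let $m^*(\alpha)$ be the infimum of the nominal sample sizes at which Problem 1 is solvable on all instances with memory $\tau$ and $1-\alpha\le w\le1$. Theorems 1 and 2 combine as follows.

**COROLLARY 1.** *Let $\varepsilon\le1/640$ and $n\ge C\tau(P^2+P/\varepsilon^4)$. Up to absolute constant factors,*
$$m^*(\alpha)\asymp\begin{cases}\sqrt{PL}/\varepsilon^2,&0\le\alpha\le\varepsilon/4,\\ P^{3/4}L^{1/4}/\varepsilon+\sqrt{PL}/\varepsilon^2,&200\varepsilon\le\alpha\le1/2.\end{cases}$$
*For fixed $\varepsilon\le1/640$ and any $n\ge C\tau P/\varepsilon^{16}$, we have $m^*(\alpha)=\Theta_\varepsilon(P^{3/4}L^{1/4})$ for all $200\varepsilon\le\alpha\le1$.*

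### 5.2 Comparison with Overlay Methods

**DEFINITION 4 (Overlay Method).** *The overlay $H_T$ lists the numbers of positive and negative observations at each residue modulo $T$. An overlay method gives each $T\le P$ a real score $s_T(H_T,\omega)$ and returns the smallest maximizer. Here $\omega$ is randomness independent of the data. The functions $s_T$ are arbitrary and may depend on all known parameters.*

This class contains ePeriodicity. It also contains its normalization by random permutations of the whole sequence, since every overlay determines the label totals. On integer candidates, it contains Fourier and Lomb–Scargle power at frequency $1/T$, phase dispersion minimization, and analysis of variance.

**THEOREM 3.** *For all $\alpha,\eta\in(0,1)$ there are $\varepsilon>0$ and $C_\alpha$ with the following property. If $n\ge C_\alpha P^2$ and $m\le P^{1-\eta}$, then every overlay method fails with probability at least $1/2-o(1)$, as $P\to\infty$, on some $\varepsilon$-separated instance whose mean availability is at least $1-\alpha$.*

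ChainScan solves these same instances with $O_\varepsilon(P^{3/4}L^{1/4})$ observations.

*Proof:* We take $\varepsilon\le1/640$. If $m\le P^{1/4}$, the divergence in Theorem 2(a) tends to zero, and Pinsker's inequality gives the claim. So assume $m>P^{1/4}$.

Fix a prime $A\ge12/\alpha$, set $C_\alpha=A$, and take a prime $B\in(P/2,P]$. We construct random instances $\mathcal A$ and $\mathcal B$, of periods $A$ and $B$, whose joint laws of $(H_A,H_B)$ are at total variation distance $o(1)$. The method returns $A$ only if $s_A\ge s_B$, and returns $B$ only if $s_B>s_A$. Its two success probabilities therefore sum to at most $1+o(1)$.

*Step 1 (Special phases).* Call the $A$-phases $0,1,2$ special, and call $B'=\lfloor\alpha B/4\rfloor$ of the $B$-phases special. Where neither phase of $t$ is special, put $w=1$ and $p=1/2$. Where exactly one is special, put $w=0$. The mean availability is at least $1-\alpha$.

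The times with no special phase contribute to separate rows of both overlays, independently of the rest and with the same law in both instances. We can ignore them.

*Step 2 (Weights).* Let $K=\lceil1/\eta\rceil$. For $0\le j\le K$, put
$$W_j=1+j/K,\qquad c_j=(-1)^j\binom Kj\big/W_j^2.$$
A $K$-th difference annihilates polynomials of degree below $K$, and $1/W_j=\int_0^1u^{j/K}du$. Hence
$$\sum_jc_jW_j^i=0\quad(2\le i\le K+1),\qquad\sum_jc_jW_j=\int_0^1(1-u^{1/K})^K\,du>0.\tag{6}$$
Each special $B$-phase independently draws $j$ with probability proportional to $|c_j|$. Define
$$a_0=\mathbb E[W_j\mathbf 1_{j\text{ odd}}],\qquad a_1=\mathbb E[W_j\mathbf 1_{j\text{ even}}],\qquad\Delta=(a_1-a_0)/2.$$
By (6), $\Delta>0$.

The phase receives $\lambda W_j$ expected observations, where $\lambda=m/(4AB)$. In a *pure* phase they all carry one label, chosen by a fair coin. In a *mixed* phase the intensity is divided equally between the labels. A phase is pure in $\mathcal A$ when $j$ is odd, and pure in $\mathcal B$ when $j$ is even. Otherwise it is mixed.

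*Step 3 (Routing).* We distribute the intensity of each label $z\in\{0,1\}$ among the special $A$-phases, using independent random fractions $q_0,q_1$.

- In $\mathcal A$, draw $q_z$ uniformly from $[0,\Delta/a_1]$. Pure phases send all their label-$z$ intensity to $A$-phase $z$. Mixed phases send a fraction $q_z$ of it there, and the rest to $A$-phase $2$.
- In $\mathcal B$, draw $q_z$ uniformly from $[a_0/a_1,(a_0+\Delta)/a_1]$. Pure phases send a fraction $q_z$ of their label-$z$ intensity to $A$-phase $z$, and the rest to $A$-phase $2$. Mixed phases send everything to $A$-phase $2$.

Spread each intensity evenly over its residue class modulo $AB$. A class with total intensity $\lambda W$ then has $W/8\le w\le W/2\le1$.

In $\mathcal A$, the labels follow the $A$-periodic mean with values $0$, $1$ and $(1-q_1)/(2-q_0-q_1)$ at phases $0,1,2$, and $1/2$ elsewhere. In $\mathcal B$, they follow the $B$-periodic mean that is $0$ or $1$ on pure phases and $1/2$ elsewhere.

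*Step 4 (Separation).* Constants in this step depend only on $\alpha$ and $\eta$. With probability $1-o(1)$, each of the three kinds of phase (pure $0$, pure $1$, mixed) makes up a constant fraction of all $B$-phases.

In $\mathcal A$, any $T<A$ is coprime to $AB$. Each class modulo $T$ therefore contains a constant fraction of times with $p=0$ and $w\ge1/8$, and likewise with $p=1$.

In $\mathcal B$, let $T<B$ and $T'=\operatorname{lcm}(T,A)$. Then $T'$ is coprime to $B$, and $T'B\le n$. Consider the classes modulo $T'$ that lie in $A$-phase $2$. They cover a constant fraction of the window. Each contains a constant fraction of times with $p=1/2$ and $w\ge1/8$, and a constant fraction with $p\in\{0,1\}$ and $w\ge\Delta/(8a_1)$.

In both cases a $T$-periodic function is constant on the classes considered. Both instances are thus $\varepsilon$-separated for some $\varepsilon=\varepsilon(\alpha,\eta)>0$.

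*Step 5 (The $B$-overlay).* Replace the observations at doubly special times by Poisson counts with the same intensities. This changes the data law by at most $n\rho^2=m^2/n=o(1)$ in total variation.

Given that a phase contains zero or one observation, the pure and mixed label laws coincide. The distance between the two laws of one row of $H_B$ is therefore at most
$$\frac1{\sum_j|c_j|}\sum_{r\ge2}\frac1{r!}\Big|\sum_jc_j\exp(-\lambda W_j)(\lambda W_j)^r\Big|\le\sum_{i\ge K+2}\frac{(4\lambda)^i}{i!}.$$
For the inequality, expand the exponential and use (6) and $W_j\le2$. The special rows are independent and $\lambda\le P^{-\eta}$. The two laws of $H_B$ are thus at distance $O(P\lambda^{K+2})=o(1)$.

*Step 6 (The $A$-overlay).* Let $Y_z$ be the count in $A$-phase $z\in\{0,1\}$. The special rows of $H_A$ are determined by $H_B,Y_0,Y_1$. Put $\Lambda=\lambda B'/2$, which tends to infinity.

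Condition on the kinds and counts of the special $B$-phases, which are independent of $q_0,q_1$. Then $Y_0$ and $Y_1$ are independent. By the law of large numbers, with probability $1-o(1)$ their conditional laws have the form
$$Y_z=(a_0+o(1))\Lambda+\operatorname{Bin}\big((a_1+o(1))\Lambda,q_z\big)\quad\text{in }\mathcal A,$$
$$Y_z=\operatorname{Bin}\big((a_1+o(1))\Lambda,q_z\big)\quad\text{in }\mathcal B.$$

If $q$ is uniform on a fixed interval $[u,v]$, then
$$\Pr(\operatorname{Bin}(N,q)=i)=\frac{\Pr\big(\operatorname{Beta}(i+1,N-i+1)\in[u,v]\big)}{(N+1)(v-u)}.$$
The beta variable has mean $i/N+O(1/N)$ and variance $O(1/N)$. As $N\to\infty$, this binomial mixture is therefore within $o(1)$ of the uniform law on the integers in $[uN,vN]$.

In both instances, then, the conditional law of $(Y_0,Y_1)$ is within $o(1)$ of the uniform law on the integer points of $[a_0\Lambda,(a_0+\Delta)\Lambda]^2$. This law does not depend on $H_B$. Together with Step 5, this proves the claim about $(H_A,H_B)$. Removing the unseparated instances changes the average failure probability by $o(1)$. □

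## 6 RELATED WORK

The event model, the periodically mixing class and the question of dependent missingness come from [1]. Overlay and spectral scores are much older [2]–[5], and the false peaks caused by an observation schedule are well documented [18]. Hall, Reimann and Rice [16] study the estimation of a fixed smooth periodic function from random times. Toulis and Bean [17] construct confidence sets for a period by randomization. Our bounds address arbitrary patterns whose period can exceed the number of observations. Periodicity testing [20], [21] also reads little of a string, but the tester chooses its queries.

The closest sample complexity result is that of Canonne, Diakonikolas, Kane and Stewart [6] on discrete conditional independence. Comparing $A$ with $2A$ is an instance of their binary problem. The need for four observations in a class, and the strategy of matching three moments in Theorem 2(b), are theirs. Our construction carries this out with unevenness only $O(\varepsilon)$. For coprime candidates of order $P$, their general upper bound exceeds $P$. Lemma 2 removes that cost by using the promise that one candidate is correct.

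The product of two differences resembles the fourth-order significance statistics of Fan and Li [7] and of Lavergne and Vuong [8]. Their middle pair is matched on all covariates, which here would mean modulo $\operatorname{lcm}(A,B)$. We match it only modulo $B$, which makes chains frequent enough.

The square-root rate for even sampling is a baseline. It follows the ideas of Paninski [12] and of Kong and Valiant [15]. Beretta, Harms and Koch [19] treat the related problem of feature selection for Boolean functions. Diakonikolas et al. [13] use divergence bounds for high-confidence testing in the way we do. The moment matching in Theorem 3 is a standard device from functional estimation [14]. We know of no earlier minimax rate for period detection under an unknown schedule, and of no earlier lower bound for the class of overlay methods.

## 7 CONCLUSION

For separated periods and long windows, an unknown uneven schedule raises the worst-case sample exponent from $1/2$ to $3/4$. A single scan that compares candidates through four-observation chains attains this exponent. When the schedule may have gaps, no choice of overlay score attains it for all fixed separations.

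The optimal dependence on $\varepsilon$ remains open when the availability may vanish, as does the behavior for $\varepsilon/4<\alpha<200\varepsilon$. Our lower bounds use irregular patterns, and smooth behaviors can be much easier. We have not optimized the constants or evaluated the algorithm on real data.
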